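\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{times}

\newcommand{\Es}{\mathbb{E}}
\newcommand{\var}{{\rm var}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\dv}{{\rm div}\,}
\newcommand{\dd}{{\rm d}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uh}{\widehat{u}}
\newcommand{\ut}{\widetilde{u}}
\newcommand{\ub}{\bar{u}}
\newcommand{\pt}{\widetilde{\psi}}
\newcommand{\Hn}{\mathcal{H}_0}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Size and local power of the gradient test in location dispersion models with many restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chi-square approximation to the likelihood ratio and Wald statistics generally fails when the number $r$ of restrictions reaches $n^{2/3}$. We show that the gradient statistic escapes this limit in linear regressions whose errors follow a smooth, strictly log-concave location dispersion model. For a simple hypothesis and known precision, its mean is exactly $r$ for every sample size and every fixed design. If the errors are also symmetric, and the curvature of the log-density is bounded away from zero and infinity, an explicit studentisation is standard normal up to an error $O(r^{-1/2})$, uniformly over all designs and all $r\leq n$. Under the curvature bounds alone, the uncorrected gradient and score tests are valid in designs with balanced leverages for $r=o(n)$ restrictions, $o(n^{1/2})$ nuisance coefficients and estimated precision. Neither exponent can be raised. Up to logarithmic factors, and under a further condition on the design, the same holds for gamma regression with logarithmic link. Under the curvature bounds and with known precision, we also obtain the local powers of all four tests in this range. With skewed errors and $r\gg n^{2/3}$, every test except the size-corrected likelihood ratio test can have power tending to zero.
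\end{abstract}

\section{Introduction}\label{introduction}

Dispersion models (J{\o}rgensen, 1997) extend the generalised linear models to densities of the form $\exp\{\phi t(y,\theta)+c(y,\phi)\}$, with position $\theta$ and precision $\phi$. The location dispersion models are those with $t(y,\theta)=t(y-\theta)$ and $c(y,\phi)=c(\phi)$. They include the normal, hyperbola and log-gamma models, and therefore gamma regression with logarithmic link.

Hypotheses on the regression parameters can be tested with the likelihood ratio, Wald and score statistics, or with the gradient statistic of Terrell (2002). Lemonte and Ferrari (2011) compared the four tests in dispersion models with a fixed number $p$ of parameters. They found that none is uniformly best to order $n^{-1/2}$, and turned to simulation to learn which is the most reliable. In their von Mises experiments the likelihood ratio and Wald tests deteriorated quickly as regressors were added, and the score and gradient tests more slowly. For fixed $p$ all four size errors are of order $n^{-1}$ (see Vargas et al., 2013, for the gradient test). It is therefore natural to let the dimension grow, and to ask how many restrictions each test can bear.

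For statistics that involve the unrestricted maximum likelihood estimator, the known answer is about $n^{2/3}$. This is the range reached for regression M-estimators by Portnoy (1985) and Mammen (1989), after Huber (1973), and for the likelihood ratio statistic by Portnoy (1988). He et al.\ (2021) proved that it is sharp for tests on normal means, and Chardon et al.\ (2026) for logistic regression with Gaussian covariates at the global null. The score statistic for a simple hypothesis is a quadratic form in independent variables and goes further (Naumov et al., 2026). So do suitably corrected least squares statistics (Calhoun, 2011; Anatolyev, 2012). For nonlinear estimators with $p$ proportional to $n$, the theory mostly assumes random covariates (El Karoui et al., 2013; Sur et al., 2019). Lei et al.\ (2018) treat single coefficients in fixed designs, under design conditions which they verify for random matrices.

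Our purpose is to show that, in log-concave location dispersion models, the gradient statistic is not subject to the $n^{2/3}$ limit, although it depends on the unrestricted estimator. Let $r$ be the number of restrictions and $q=p-r$. We speak of \emph{bounded curvature} when $-t''$ is bounded away from zero and infinity.
\begin{itemize}
\item For $q=0$ and $\phi$ known, the gradient statistic has mean exactly $r$ and an explicit unbiased variance estimator. For symmetric errors of bounded curvature, the studentised statistic obeys a Berry--Esseen bound $Cr^{-1/2}$ with no condition on the design or on $r/n$ (Theorem \ref{th1}). Theorem \ref{th3} extends the normal limit to nuisance coefficients of small leverage and estimated precision.
\item For bounded curvature and balanced leverages, the ordinary chi-square gradient and score tests are valid when $r=o(n)$ and $q=o(n^{1/2})$, with $\phi$ known or estimated. Gamma regression is covered up to logarithmic factors, under one more design condition (Theorem \ref{th2}).
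\item For bounded curvature and $\phi$ known, we find the nonnull distributions of the four statistics in this range (Theorem \ref{th4}). For every non-normal law and every balanced design, the Wald test is valid only if $r=o(n^{2/3})$.
\end{itemize}

The exact mean is an instance of the covariance identity behind the Cram\'er--Rao inequality. What is new is its use to control the whole distribution when the estimator has no accurate expansion. The tools are integration by parts as in Stein (1981), its second-order form (see Bellec and Zhang, 2021), and its combination with Stein's method as in Nourdin and Peccati (2009). The differentiation along rays in Theorem \ref{th1} is related to the conical tests of Fraser and Massam (1985), which condition on the direction of the estimate.

Section \ref{tests} recalls the statistics and three standard facts. Section \ref{DMs} describes the models and collects the lemmas. Section \ref{simple} treats simple hypotheses, and Section \ref{subset} subsets of the regression parameters. Powers are compared in Section \ref{power}, and Section \ref{conclusions} concludes.

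\section{Background}\label{tests}

Let $\ell$, $U$ and $K_\beta$ be the log-likelihood, score and expected information for $\beta=(\beta_1^\top,\beta_2^\top)^\top$, where $\beta_1$ has dimension $q$ and $\beta_2$ has dimension $r\geq1$. For $\Hn:\beta_2=\beta_{20}$, the likelihood ratio, Wald, score and gradient statistics are
\[
S_1=2\{\ell(\widehat\beta)-\ell(\widetilde\beta)\},\qquad
S_2=(\widehat\beta_2-\beta_{20})^\top(\widehat K^{22})^{-1}(\widehat\beta_2-\beta_{20}),
\]
\[
S_3=\widetilde U_2^\top\widetilde K^{22}\widetilde U_2,\qquad
S_4=\widetilde U_2^\top(\widehat\beta_2-\beta_{20}).
\]
Hats and tildes refer to the unrestricted and restricted maximum likelihood estimators, and $K^{22}$ is the lower right block of $K_\beta^{-1}$. We write $G_{r,\lambda}$ for the noncentral chi-square distribution function with $r$ degrees of freedom and mean $r+\lambda$, $G_r=G_{r,0}$, and $\Phi$ for the standard normal distribution function. The upper $\gamma$ points of $G_r$ and $\Phi$ are $x_\gamma$ and $z_\gamma$.

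We shall use the following facts. In the first two, $\eps\in\mathbb{R}^n$ has independent coordinates with a common density proportional to $e^{-\rho}$, and the constants do not depend on $n$.
\begin{itemize}
\item[(F1)] If $\rho$ is convex, then $\var f(\eps)\leq C\,\Es\|\nabla f(\eps)\|^2$ for locally Lipschitz $f$. This is the Poincar\'e inequality (Bobkov, 1999; Ledoux, 2001).
\item[(F2)] If $\inf\rho''>0$ and $f$ is $1$-Lipschitz, then $\Es|f(\eps)-\Es f(\eps)|^j\leq C_j$ for every $j\geq1$ (Ledoux, 2001).
\item[(F3)] For each $x$, the equation $f'(z)-zf(z)=1(z\leq x)-\Phi(x)$ has a Lipschitz solution with $|f|\leq1$ and $|f'|\leq1$ (Chen et al., 2011, Lemma 2.3).
\end{itemize}

\section{Location dispersion models}\label{DMs}

Let $y=X\beta+\eps$, where $X=[X_1\ X_2]$ is a nonrandom $n\times p$ matrix of rank $p$ and the $\eps_l$ are independent with density $\exp\{\phi t(x)+c(\phi)\}$. The function $t$ and the true $\phi$ are fixed, whereas $X$, $q$ and $r$ may vary with $n$. Put $\rho=-\phi t$. Condition (A) below is assumed throughout, and (B) only where stated.
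\begin{itemize}
\item[(A)] $t\in C^3(\mathbb{R})$, $e^t$ is integrable, $t''<0$, and $|t'''|\leq K|t''|$ for some $K$.
\item[(B)] (Bounded curvature.) $k\leq\rho''\leq1/k$ for some $k>0$.
\end{itemize}
Condition (A) holds for the log-gamma model, $t(x)=x-e^x$, the hyperbola model, $t(x)=-\cosh x$, and the logistic-type model, $t(x)=-\log\cosh x$. Condition (B) holds, for example, for $t(x)=-x^2/2-\log\cosh x$.

Let $x_0$ minimise $\rho$. The function $\rho$ grows at least linearly, and integration of the last inequality in (A) gives
\[
\rho''(x+s)\leq e^{K|s|}\rho''(x),\quad \rho''(x)\leq\rho''(x_0)+K|\rho'(x)|,\quad
|\rho'(x)|\leq C\{1+\rho(x)-\rho(x_0)\}.
\]
Hence $\eps_l$ and $\rho^{(j)}(\eps_l)$, $0\leq j\leq3$, have exponential tails. We set
\[
\iota=\Es\rho'(\eps_l)^2=\Es\rho''(\eps_l),\qquad
\kappa=\Es\rho'''(\eps_l)=\Es\{\rho'(\eps_l)\rho''(\eps_l)\},\qquad \nu=\var\,\rho(\eps_l).
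\]
Functions and powers of vectors act coordinatewise, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Let
\[
\psi=\rho'(\eps),\qquad D=\diag\{\rho''(\eps)\},\qquad \Delta=D-\iota I_n .
\]
The letters $c$ and $C$ denote positive constants free of $n$ and $X$.

Let $V$ and $V_0$ be the column spaces of $X$ and $X_1$, with orthogonal projections $P$ and $P_0$, and let $P_1=P-P_0$. The diagonals of $P_0$, $P_1$ and $P$ are the leverage vectors $a$, $g$ and $h=a+g$. Their coordinates sum to $q$, $r$ and $p$. We call the leverages \emph{balanced} if $\max a_l=O(q/n)$ and $\max g_l=O(r/n)$.

Let $\uh=\uh(\eps)$ and $\ut=\ut(\eps)$ minimise $\sum_l\rho(\eps_l-u_l)$ over $V$ and $V_0$, so that $\uh=X(\widehat\beta-\beta)$. Both are twice continuously differentiable. Both have finite moments of all orders, because $\sum\rho(\eps_l-u_l)\leq\sum\rho(\eps_l)$ at the minimum. The Jacobian of $\uh$ is $J=X(X^\top\widehat DX)^{-1}X^\top\widehat D$, with $\widehat D=\diag\{\rho''(\eps-\uh)\}$. Thus
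\begin{equation}\label{equiv}
JP=P,\qquad\mbox{and}\qquad \|J\|\leq k^{-2}\ \mbox{ under (B)}.
\end{equation}

Put $d=P_1\uh$ and $\mu=P_1X_2(\beta_2-\beta_{20})$, so that $P_1X_2(\widehat\beta_2-\beta_{20})=d+\mu$. The restricted residual vector is $\widetilde\eps=\eps+\mu-\ut(\eps+\mu)$. With $\pt=\rho'(\widetilde\eps)$ and $\phi$ known,
\[
S_2=\iota\|d+\mu\|^2,\qquad S_3=\|P_1\pt\|^2/\iota,\qquad S_4=\pt^\top(d+\mu).
\]
When $\phi$ is unknown, $\rho$ and $\iota$ in $S_3$ and $S_4$ are evaluated at the restricted estimator $\widetilde\phi$. The linear approximations to the fits, and the associated quadratic forms, are
\[
\ub=P\psi/\iota,\quad \ub_0=P_0\psi/\iota,\quad \ub_1=P_1\psi/\iota,\quad
Q_\mu=\|P_1\psi+\iota\mu\|^2/\iota,\quad Q=Q_0 .
\]
The error $w=d-\ub_1=P_1(\uh-\ub)$ has no explicit form. By (\ref{equiv}), however, its derivative along $V$ does:
\begin{equation}\label{dw}
(\nabla w)P=-P_1\Delta P/\iota .
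\end{equation}
The next lemma needs only derivatives along $V$.

\begin{lemma}\label{parts}
Let $z:\mathbb{R}^n\to V$ be continuously differentiable with $\Es\|z\|^2<\infty$, and put $\delta(z)=\psi^\top z-\dv z$. Then $\dv z=\tr\{(\nabla z)P\}$ and
\begin{equation}\label{iso}
\Es\,\delta(z)^2\leq\Es\,z^\top Dz+\Es\|(\nabla z)P\|_F^2 .
\end{equation}
If $H$ is locally Lipschitz and $Hz$, $H\psi^\top z$, $H\,\dv z$ and $z^\top\nabla H$ are integrable, then
\begin{equation}\label{ibp}
\Es\{H\delta(z)\}=\Es(z^\top\nabla H).
\end{equation}
\end{lemma}

\begin{proof}
Since $z$ takes values in $V$, $\nabla z=P\nabla z$. This gives the formula for $\dv z$, and also $\tr\{(\nabla z)^2\}=\tr[\{(\nabla z)P\}^2]\leq\|(\nabla z)P\|_F^2$. For smooth $z$ of compact support, (\ref{ibp}) is integration by parts. Applying it twice,
\[
\Es\,\delta(z)^2=\Es\,z^\top Dz+\sum_{l,j}\Es\{z_j(\psi_l\partial_jz_l-\partial_l\partial_jz_l)\}
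=\Es\,z^\top Dz+\Es\,\tr\{(\nabla z)^2\}.
\]
Mollification extends both identities to $C^1$ fields of compact support. For general $z$, multiply by a smooth cutoff $\chi(\eps/R)$ and let $R\to\infty$, using Fatou's lemma on the left of (\ref{iso}) and dominated convergence elsewhere.
\end{proof}

\begin{lemma}\label{mom}
Let $\Pi$ and $\Pi'$ be orthogonal projections with diagonals $\pi$ and $\pi'$. Then $\Es\|\Pi\Delta\Pi'\|_F^2=\var\{\rho''(\eps_1)\}\,\pi^\top\pi'$, and
\[
\Es\|(\Pi\psi)^2\|^2\leq C\|\pi\|^2,\quad
\Es\|\Pi\Delta\mu\|^2\leq C\|\pi\|\,\|\mu^2\|,\quad
\Es\|\Pi\Delta\Pi'\psi\|^2\leq C(\pi^\top\pi'+\|\pi'\|^2).
\]
\end{lemma}

\begin{proof}
The first three statements are second or fourth moment computations for sums of independent centred terms, using $\sum_j\Pi_{lj}^2=\pi_l$. For the last, let $\Pi_l$ be the $l$th column of $\Pi$ and write
\[
\Pi\Delta\Pi'\psi=\sum_l\Pi_l\pi'_l\Delta_{ll}\psi_l+\sum_{l\neq j}\Pi_l\Pi'_{lj}\Delta_{ll}\psi_j .
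\]
The first sum has squared norm at most $\sum_l(\pi_l'\Delta_{ll}\psi_l)^2$. In the second, terms belonging to different unordered pairs are uncorrelated, so its mean square is at most $C\sum_{l,j}\pi_l\Pi_{lj}'^2=C\pi^\top\pi'$.
\end{proof}

\begin{lemma}\label{lin}
Assume (B). For $0\leq s\leq1$, let $\pt_s$ be $\pt$ with $\mu$ replaced by $s\mu$, and define $e_s$ by
\begin{equation}\label{res}
\pt_s=\psi+D(s\mu-\ub_0)+e_s .
\end{equation}
Then, for every design,
\[
\Es\|\uh-\ub\|^2+\Es\|\rho'(\eps-\uh)-\psi+D\ub\|^2\leq C\|h\|^2,
\]
\[
\Es\|\ut-\ub_0\|^2\leq C\|a\|^2,\qquad \Es\sup_s\|e_s\|^2\leq C(\|a\|^2+\|\mu^2\|^2).
\]
\end{lemma}

\begin{proof}
Here $\rho'''$ is bounded, so $\|\rho'(\eps+z)-\psi-Dz\|\leq C\|z^2\|$ for all $z$. Take $z=-\ub$. Since $P(\psi-\iota\ub)=0$, strong convexity gives
\begin{equation}\label{newton}
k\|\uh-\ub\|\leq\|P\rho'(\eps-\ub)\|\leq\|P\Delta\ub\|+C\|\ub^2\|.
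\end{equation}
Similarly $z=s\mu-\ub_0$ satisfies $P_0(\psi+\iota z)=0$, whence
\[
\|\ut(\eps+s\mu)-\ub_0\|\leq C(\|P_0\Delta\ub_0\|+\|P_0\Delta\mu\|+\|\ub_0^2\|+\|\mu^2\|).
\]
Now use Lemma \ref{mom} and the fact that $\rho'$ is Lipschitz.
\end{proof}

\begin{lemma}\label{quad}
Suppose that $\|g\|^2=o(r)$, $\lambda=\iota\|\mu\|^2=O(r^{1/2})$ and $\max|\mu_l|\to0$. If $S=Q_\mu+o_p(r^{1/2})$, then $\sup_x|\Pr(S\leq x)-G_{r,\lambda}(x)|\to0$.
\end{lemma}

\begin{proof}
We use Lindeberg's replacement argument. Put $\xi=\iota^{-1/2}\psi$. The diagonal part $\sum g_l\xi_l^2$ of $Q_\mu$ equals $r+O_p(\|g\|)$. The rest is affine in each $\xi_l$, with a slope whose third absolute moment is $O(g_l^{3/2}+|\mu_l|^3)$. Divide it by $r^{1/2}$ and replace the $\xi_l$ one at a time by standard normal variables. The mean of a function with three bounded derivatives changes by at most $Cr^{-3/2}\sum(g_l^{3/2}+|\mu_l|^3)\to0$. For normal $\xi$, $Q_\mu$ has distribution function $G_{r,\lambda}$, and every subsequence of the laws of $(Q_\mu-r)/r^{1/2}$ has a further subsequence with a continuous limit. This gives uniformity in $x$.
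\end{proof}

\section{Null distribution in an arbitrary design}\label{simple}

We begin with $\Hn:\beta=\beta_0$, so that $q=0$ and $r=p$. Under $\Hn$, both $\eps=y-X\beta_0$ and $\uh=X(\widehat\beta-\beta_0)$ are observed, and $S_4=\psi^\top\uh$. Define
\[
B_j=\sum_{l=1}^n\rho^{(j)}(\eps_l)\,\uh_l^{\,j}\quad(j=2,3),\qquad Z=\frac{S_4-p}{(p+B_2)^{1/2}} .
\]

\begin{theorem}\label{th1}
Let $q=0$, let $\phi$ be known and let $\Hn$ hold. For every $n\geq p$ and every $X$ of rank $p$:

{\rm(a)} $\Es S_4=p$ and $\var S_4=p+\Es B_2$.

{\rm(b)} With $\eta^2=\Es\{B_3^2/(p+B_2)^2\}\leq K^2\,\Es\max_l\uh_l^{\,2}$,
\[
\sup_x|\Pr(Z\leq x)-\Phi(x)|\leq3(1+\eta)\,p^{-1/2}.
\]

{\rm(c)} If $t$ is even and (B) holds, this bound is at most $Cp^{-1/2}$, where $C$ depends only on the error law.
\end{theorem}

\begin{proof}
(a) By (\ref{equiv}), $\dv\uh=p$, so $T=S_4-p=\delta(\uh)$. Let $A=\uh^\top\nabla$. Then (\ref{ibp}) reads $\Es(TH)=\Es(AH)$. We have $A\eps=\uh$ and $A\uh=J\uh=\uh$, and hence
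\[
AT=T+p+B_2,\qquad AB_2=2B_2+B_3 .
\]
The choices $H=1$ and $H=T$ prove (a).

(b) Put $s=(p+B_2)^{1/2}$ and $\theta=As/s=(B_2+B_3/2)/s^2$. Then $AZ=s+Z(1-\theta)$. For bounded Lipschitz $f$, the choice $H=f(Z)/s$ gives
\[
\Es\{Zf(Z)-f'(Z)\}=\Es\bigl[\{(1-\theta)Zf'(Z)-\theta f(Z)\}/s\bigr].
\]
The value assigned to $f'$ at a corner is immaterial, because $AZ=0$ almost everywhere on a level set of $Z$. Both $|\theta|/s$ and $|1-\theta|/s$ are at most $\zeta=p^{-1/2}(1+|B_3|/s^2)$. Therefore
\begin{equation}\label{stein}
|\Es\{Zf(Z)-f'(Z)\}|\leq\Es[\zeta\{|Zf'(Z)|+|f(Z)|\}].
\end{equation}
Let $\tau=(\Es\zeta^2)^{1/2}\leq(1+\eta)p^{-1/2}$. We may assume $\tau\leq1/2$, as otherwise there is nothing to prove. If $f$ is the identity truncated at $\pm R$, then (\ref{stein}) yields $\Es f(Z)^2\leq1+2\tau\{\Es f(Z)^2\}^{1/2}$. Letting $R\to\infty$ gives $(\Es Z^2)^{1/2}\leq1+2\tau\leq2$. For $f$ as in (F3), the right side of (\ref{stein}) is thus at most $3\tau$. The inequality for $\eta$ follows from $|\rho'''|\leq K\rho''$.

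(c) Each $\uh_l$ is an odd function of $\eps$, and so has mean zero. Its gradient is the $l$th row of $J=PJ$, of norm at most $k^{-2}h_l^{1/2}$. By (F2), $\Es\uh_l^{\,6}\leq Ch_l^3$. Minkowski's inequality gives $(\Es B_3^2)^{1/2}\leq C\sum h_l^{3/2}\leq Cp$, so $\eta\leq C$.
\end{proof}

Part (c) allows leverages equal to one, and even $p=n$. Its rate is the best possible: in the normal model $B_2=S_4\sim\chi^2_p$, and $\Pr(Z\leq0)-1/2$ is of exact order $p^{-1/2}$.

The link function matters. Consider $r$ groups of $N$ exponential observations, with unit means under $\Hn$. With the logarithmic link, $\Es S_4=r$ by part (a). With the canonical link, $S_4=N\sum_j(\bar y_j+1/\bar y_j-2)$ has mean $r+r/(N-1)$. The excess is of order $r^2/n$, and it overtakes the standard deviation at $r\asymp n^{2/3}$.

\section{Tests for a subset of the regression parameters}\label{subset}

We now allow nuisance coefficients and unknown precision, and first consider the statistics without any correction. The following condition replaces the lower bound in (B).
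\begin{itemize}
\item[(C)] Either $\inf\rho''>0$, or there is $c_0>0$, free of $n$, such that $\sum_l|u_l|\geq c_0n^{1/2}\|u\|$ for all $u\in V$.
\end{itemize}
The second alternative, which is the one used for gamma regression, says that no linear predictor is concentrated on a small fraction of the sample. It holds with probability tending to one for Gaussian covariates when $p=o(n)$.

\begin{theorem}\label{th2}
Let $\Hn$ and (C) hold, with $\phi$ known or estimated. If $\rho''$ is bounded, assume that
\begin{equation}\label{lev}
\sum_la_l^2\to0,\qquad \frac1r\sum_lg_l^2\to0 .
\end{equation}
Otherwise, assume that $(\sum_la_l^2+\max_lg_l)(\log n)^6\to0$. Then $S_i=Q+o_p(r^{1/2})$ and
\[
\sup_x|\Pr(S_i\leq x)-G_r(x)|\to0,\qquad i=3,4.
\]
\end{theorem}

For balanced leverages, (\ref{lev}) means $q=o(n^{1/2})$ and $r=o(n)$. In this range the Cauchy--Schwarz inequality bounds the effect of $w$ on $S_4$ only by $o_p(r)$. Lemma \ref{parts} gains the missing factor $r^{1/2}$.

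\begin{proof}
Let $L=1$ if $\rho''$ is bounded and $L=\log n$ otherwise. In both cases $L^3(\|a\|+r^{-1/2}\|h\|)\to0$. Consequently $a^\top g=o(r^{1/2})$, $q\leq n^{1/2}\|a\|=o(n^{1/2})$, and $r^2/n\leq\|g\|^2=o(r)$.

Let $M=1+\max_l\rho''(\eps_l)$. By the exponential tails, $\Es M^j\leq C_jL^j$, and $\Pr(M>CL)$ is below any given negative power of $n$ when $C$ is large. Hence, if $Y\geq0$ and $\Es Y^2$ is bounded by a power of $n$,
\begin{equation}\label{trunc}
\Es(M^2Y)\leq CL^2\,\Es Y+n^{-1}.
\end{equation}
The last term is harmless, since $\|h\|^2\geq n^{-1}$. Until Step 4 we take $\phi$ as known.

\emph{Step 1: linearisation.} We claim that, with probability tending to one, $\sum\rho(\eps_l-u_l)$ is strongly convex on $\{u\in V:\|u\|\leq n^{1/2}\}$, with a constant free of $n$. Only the second case of (C) needs proof. For such $u$, at most $(\|\eps\|^2+n)/R^2$ indices have $|\eps_l|>R$ or $|u_l|>R$. For a large constant $R$ this number is below $c_0^2n/4$ with probability tending to one. By (C) and the Cauchy--Schwarz inequality, the other indices carry at least $c_0^2\|v\|^2/4$ of the squared norm of each $v\in V$. On them $\rho''(\eps_l-u_l)\geq\min_{|x|\leq2R}\rho''(x)>0$. This proves the claim.

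If $\rho''$ is unbounded, Bernstein's inequality and $(\log n)^2\max h_l\to0$ show that all coordinates of $\ub$ and $\ub_0$ lie in $[-1,1]$ with probability tending to one. Within distance $2$ of any $\eps_l$, both $\rho''$ and $|\rho'''|$ are at most $CM$. If $\rho''$ is bounded, these bounds hold everywhere. Since $\|\ub\|=o_p(n^{1/2})$, the argument of (\ref{newton}) applies with $CM$ in place of $C$. It gives
\begin{equation}\label{first}
\|w\|\leq\|\uh-\ub\|=O_p(L\|h\|),\qquad \|\ut-\ub_0\|=O_p(L\|a\|),
\end{equation}
and then $\pt=\psi-D\ub_0+e_0$ with $\|e_0\|=O_p(L^2\|a\|)=o_p(1)$.

\emph{Step 2: the score statistic.} Expanding $\ub_0^\top\Delta\ub_1$ as a triple sum shows that its mean is a constant times $a^\top g$. Its gradient is $D(P_0\Delta\ub_1+P_1\Delta\ub_0)/\iota+\rho'''(\eps)\ub_0\ub_1$. By (F1), Lemma \ref{mom} and (\ref{trunc}), its variance is $O(L^2\|h\|^2)$. Together with Lemma \ref{mom}, this gives
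\begin{equation}\label{cubic}
\ub_0^\top\Delta\ub_1=o_p(r^{1/2}),\qquad \|P_1\Delta\ub_0\|^2=O_p(a^\top g+\|a\|^2)=o_p(r^{1/2}).
\end{equation}
As $\iota S_3=\|P_1\psi-P_1\Delta\ub_0+P_1e_0\|^2$, we obtain $S_3=Q+o_p(r^{1/2})$.

\emph{Step 3: the gradient statistic.} We have $d=\ub_1+w$, $\ub_0^\top d=0$ and $\|d\|=O_p(r^{1/2})$. Therefore
\[
S_4=Q-\ub_0^\top\Delta\ub_1+\psi^\top z+o_p(r^{1/2}),\qquad z=(I_n-P_0\Delta/\iota)w\in V .
\]
It remains to bound $\psi^\top z=\dv z+\delta(z)$. By (\ref{dw}),
\[
\iota(\nabla z)P=-(I_n-P_0\Delta/\iota)P_1\Delta P-P_0\,\diag\{\rho'''(\eps)w\}P .
\]
Taking the trace,
\begin{align*}
\dv z&=-\iota^{-1}\sum_lg_l\Delta_{ll}+\iota^{-2}\|P_1\Delta P_0\|_F^2-\iota^{-1}\sum_la_l\rho'''(\eps_l)w_l\\
&=O_p(\|g\|+a^\top g+L^2\|a\|\|h\|)=o_p(r^{1/2}).
\end{align*}
Let $\chi$ be smooth, equal to one on $[0,1]$ and to zero on $[4,\infty)$. For $R\geq1$ put $b=RL\|h\|$ and $z_b=\chi(\|w\|^2/b^2)z$. Along $V$, the gradient of the cutoff has norm at most $C\|P_1\Delta P\|_F/b$, again by (\ref{dw}). Hence
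\[
\|z_b\|\leq CMb,\qquad \|(\nabla z_b)P\|_F\leq CM(\|P_1\Delta P\|_F+b).
\]
By (\ref{iso}), Lemma \ref{mom} and (\ref{trunc}), $\Es\,\delta(z_b)^2\leq CR^2L^5\|h\|^2$. On the event $\|w\|<b$ we have $\delta(z)=\delta(z_b)$, and by (\ref{first}) this event has probability close to one for large $R$. Thus $\delta(z)=O_p(L^{5/2}\|h\|)=o_p(r^{1/2})$, and $S_4=Q+o_p(r^{1/2})$.

\emph{Step 4: estimated precision.} The estimator $\widetilde\phi$ solves $n^{-1}\sum t(\widetilde\eps_l)=\Es_\phi t(\eps_1)$. The right side is smooth in $\phi$, with derivative $\nu/\phi^2$. By convexity, $0\leq\sum\rho(\eps_l)-\sum\rho(\widetilde\eps_l)\leq\psi^\top\ut$. The last variable has mean $q=o(n^{1/2})$, by Theorem \ref{th1}(a) applied to $X_1$. It follows that
\begin{equation}\label{phi}
\widetilde\phi/\phi=1-W/(n\nu)+o_p(n^{-1/2}),\qquad W=\sum_l\{\rho(\eps_l)-\Es\rho(\eps_l)\}.
\end{equation}
Estimation thus multiplies $S_3$ and $S_4$ by $1+O_p(n^{-1/2})$, which changes them by $O_p(rn^{-1/2})=o_p(r^{1/2})$. Lemma \ref{quad} completes the proof.
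\end{proof}

The normal model with unknown $\phi$ shows that the exponents in $r=o(n)$ and $q=o(n^{1/2})$ cannot be raised. There $S_3/n=S_4/n$ has a beta distribution with parameters $r/2$ and $(n-p)/2$, for every design. If $q=0$ and $r/n\to c\in(0,1)$, the variance of $S_4$ is asymptotic to $2r(1-c)$. If $q/n^{1/2}\to\infty$ and $q=o(n)$, then $r\sim n^2/q^2$ is $o(n)$, but $\Es S_4-r\sim r^{1/2}$.

When $r$ is proportional to $n$, a change of scale is all that is required for symmetric errors. Define
\[
\widetilde s^{\,2}=r-\widetilde\phi\sum_{l=1}^nt''(\widetilde\eps_l)d_l^2-\frac{r^2}{n\widetilde\nu},
\qquad \widetilde\nu=-\widetilde\phi^{\,2}c''(\widetilde\phi).
\]
Here $d=P_1X_2(\widehat\beta_2-\beta_{20})$ under $\Hn$, and $\widetilde\nu$ is $\nu$ evaluated at $\widetilde\phi$.

\begin{theorem}\label{th3}
Let $\Hn$ and (B) hold, let $t$ be even and let $\phi$ be estimated. If $r\to\infty$, $\sum a_l^2\to0$ and $\limsup p/n<1$, then $(S_4-r)/\widetilde s$ converges in distribution to $N(0,1)$, with no further condition on $X_2$. For known $\phi$ the same holds, without the restriction on $p/n$, if $\widetilde\phi$ is replaced by $\phi$ and the last term of $\widetilde s^{\,2}$ is deleted.
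\end{theorem}

\begin{proof}
By (\ref{equiv}), $(\nabla d)P=P_1$, so $T=\psi^\top d-r=\delta(d)$. As in Theorem \ref{th1}(c), $\Es|d_l|^j\leq C_jg_l^{j/2}$. Put $B=d^\top Dd$ and $\sigma^2=r+\Es B$. Then $r\leq\sigma^2\leq Cr$, and $\Es T^2\leq\sigma^2$ by (\ref{iso}). By (F1), $\var B\leq C\,\Es\sum(d_l^2+d_l^4)\leq Cr$.

\emph{Step 1: the nuisance coefficients.} At the true $\phi$, Lemma \ref{lin} gives
\[
S_4=r+T-\psi^\top v+o_p(r^{1/2}),\qquad v=P_0\Delta d/\iota .
\]
We have $\iota\nabla v=P_0\,\diag\{\rho'''(\eps)d\}+P_0\Delta P_1J$, so $\Es\|\nabla v\|_F^2\leq Ca^\top g$. Since $v$ is odd in $\eps$, (F1) gives $\Es\|v\|^2\leq Ca^\top g$ as well. By (\ref{iso}), $\Es\,\delta(v)^2\leq Ca^\top g=o(r^{1/2})$. Moreover $\tr(P_0\Delta P_1JP)=\tr(\Delta P_1P_0)=0$, so $|\dv v|\leq C\|a\|\|d\|$. Hence $S_4=r+T+o_p(r^{1/2})$ for known $\phi$. The proof of (\ref{phi}) used only $q=o(n^{1/2})$, so for estimated $\phi$,
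\[
S_4=r+T-rW/(n\nu)+o_p(r^{1/2}).
\]
Also $\max|\ut_l|\leq\|\ub_0^2\|^{1/2}+\|\ut-\ub_0\|=o_p(1)$. Therefore $\widetilde s^{\,2}=\sigma^2-r^2/(n\nu)+o_p(r)$, the middle term being absent for known $\phi$.

\emph{Step 2: joint normality.} For $A=d^\top\nabla$ we have $AT=T+r+B$ and $AW=T+r$. Let $\varphi(\alpha,\omega)$ be the characteristic function of $(T/\sigma,W/(n\nu)^{1/2})$, and put $\varrho=r/\{\sigma(n\nu)^{1/2}\}$, which is bounded. Apply (\ref{ibp}) with the complex exponential as $H$. Uniformly on bounded sets,
\[
\partial\varphi/\partial\alpha=-(\alpha+\varrho\omega)\varphi+O(r^{-1/2}).
\]
The central limit theorem gives $\varphi(0,\omega)\to e^{-\omega^2/2}$. Solving the equation in $\alpha$,
\[
\varphi(\alpha,\omega)=\exp\{-(\alpha^2+2\varrho\alpha\omega+\omega^2)/2\}+o(1).
\]
This settles the case of known $\phi$. It also settles the other case, once we show that $\sigma^2-r^2/(n\nu)\geq cr$ for large $n$.

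\emph{Step 3: the variance.} We argue along subsequences. If $r/n\to0$, the bound follows from $\sigma^2\geq r$. If $r\asymp n$, then oddness and (F1) give $\Es\|\uh-d\|^2=\Es\|P_0\uh\|^2\leq Cq=o(n)$. It therefore suffices to show that
\[
\Gamma=p+\Es\,\uh^\top D\uh-p^2/(n\nu)\geq cp(1-p/n).
\]
Let $f_l(x)=\Es(\uh_l\mid\eps_l=x)$ and $j_l=\Es J_{ll}$, so that $f_l'(x)=\Es(J_{ll}\mid\eps_l=x)$ and $\sum j_l=p$. By (\ref{ibp}) in dimension one, the covariance of $\delta(f_l)$ and $\rho(\eps_l)$ is $\Es(f_l\psi_l)=j_l$. By (\ref{iso}) and Jensen's inequality,
\[
j_l^2/\nu\leq\Es\,\delta(f_l)^2\leq\Es\{\rho''(\eps_l)\uh_l^{\,2}\}+\Es J_{ll}^2 .
\]
Summing over $l$,
\[
\Gamma\geq\sum_l\Es\{J_{ll}(1-J_{ll})\}+\nu^{-1}\Bigl(\sum_lj_l^2-p^2/n\Bigr),
\]
where both terms are nonnegative. If $h_l=1$ then $J_{ll}=1$. Otherwise, with $x_l^\top$ the $l$th row of $X$,
\[
J_{ll}/(1-J_{ll})=\widehat D_{ll}\,x_l^\top\Bigl(\sum_{i\neq l}\widehat D_{ii}x_ix_i^\top\Bigr)^{-1}x_l ,
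\]
which is within a factor $k^{-2}$ of $h_l/(1-h_l)$. Thus $J_{ll}$ and $j_l$ are comparable to $h_l$, while $1-J_{ll}$ and $1-j_l$ are comparable to $1-h_l$. It follows that
\[
\Gamma\geq c\Bigl\{\sum_lj_l(1-j_l)+\sum_lj_l^2-p^2/n\Bigr\}=cp(1-p/n).\qedhere
\]
\end{proof}

\section{Power comparisons}\label{power}

In this section $\phi$ is known. With $r$ restrictions, the local alternatives are those whose noncentrality is of order $r^{1/2}$. We assume that
\begin{equation}\label{pitman}
\lambda=\iota\|\mu\|^2=O(r^{1/2}),\qquad \sum_l\mu_l^4\to0 .
\end{equation}
The second condition follows from the first if $\max|\mu_l|=O(n^{-1/2}\|\mu\|)$ and $r=o(n)$. Define the null mean shifts
\[
m_1=\Es_{\Hn}S_1-r,\qquad m_2=\iota\,\Es\|w\|^2,\qquad m_3=m_4=0,
\]
and the nonrandom vectors
\[
b_1=0,\qquad b_2=2\iota\,\Es d,\qquad b_3=2\kappa g/\iota,\qquad b_4=\Es(Dd).
\]

\begin{theorem}\label{th4}
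Let $\phi$ be known, and assume (B), (\ref{lev}) and (\ref{pitman}). Then, uniformly in $x$,
\[
\Pr(S_i\leq x)=G_{r,\lambda}(x-m_i-\mu^\top b_i)+o(1),\qquad i=1,2,3,4.
\]
If $t$ is even, all the $b_i$ vanish. If the errors are not normal, then $c\|g\|^2\leq m_2\leq C\|h\|^2$, so the chi-square Wald test has asymptotically correct size if and only if $\sum g_l^2=o(r^{1/2})$.
\end{theorem}

\begin{proof}
Write $S_i(\mu)$ for the statistic at the alternative $\mu$, with $\eps$ held fixed.

\emph{Step 1: the null hypothesis.} We show that $S_i(0)=Q+m_i+o_p(r^{1/2})$. For $i=3,4$ this is Theorem \ref{th2}. By the envelope theorem,
\[
\nabla\{S_1(0)-Q\}=2\{\pt_0-\rho'(\eps-\uh)-D\ub_1\}.
\]
Lemma \ref{lin} and (F1) give $\var\{S_1(0)-Q\}\leq C\|h\|^2=o(r)$. Next, $S_2(0)=Q+2\psi^\top w+\iota\|w\|^2$. By (\ref{dw}), (\ref{iso}) and Lemmas \ref{mom} and \ref{lin}, $\psi^\top w=\delta(w)-\tr(P_1\Delta)/\iota=O_p(\|h\|)$. Since $w$ is Lipschitz, (F1) gives $\var\|w\|^2\leq C\,\Es\|w\|^2\leq C\|h\|^2$.

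\emph{Step 2: the alternative.} By Lemmas \ref{mom} and \ref{lin}, $\sup_s\|e_s\|=o_p(1)$ and $\|P_1\Delta\mu\|+\|P_1\Delta\ub_0\|=o_p(r^{1/4})$. In particular, $\mu^\top D\mu=\lambda+o_p(r^{1/2})$ and $\mu^\top D\ub_0=o_p(r^{1/2})$. The unrestricted maximum of the likelihood does not depend on $\mu$, so
\[
S_1(\mu)-S_1(0)=2\int_0^1\mu^\top\pt_s\,\dd s .
\]
Substituting (\ref{res}) here and in the formulae of Section \ref{DMs}, we find
\[
S_i(\mu)=S_i(0)+2\mu^\top\psi+\lambda+Y_i+o_p(r^{1/2}),
\]
\[
Y_1=0,\qquad Y_2=2\iota\mu^\top w,\qquad Y_3=2\mu^\top\Delta\ub_1,\qquad Y_4=\mu^\top(\Delta\ub_1+Dw).
\]
Here $\Es Y_i=\mu^\top b_i$. Along subsequences with $r\to\infty$, the bound
\[
\|\nabla Y_i\|\leq C\{\|\mu\|+(\|\ub_1\|+\|w\|)\max|\mu_l|\}
\]
and (F1) give $\var Y_i=o(r)$. Along subsequences with $r$ bounded, $\Es\|w\|^2$ and $\Es\|P_1\Delta\mu\|^2$ tend to zero, so $\Es|Y_i|\to0$. In both cases $S_i(\mu)=Q_\mu+m_i+\mu^\top b_i+o_p(r^{1/2})$, and Lemma \ref{quad} applies. If $t$ is even, then $d$ and $Dd$ are odd in $\eps$ and $\kappa=0$, so $b_i=0$.

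\emph{Step 3: the bounds for $m_2$.} The upper bound is in Lemma \ref{lin}. For the lower bound, let $z^{(j)}$ be the $j$th column of $P\Delta P_1$. By (\ref{ibp}), (\ref{dw}) and Lemma \ref{mom},
\[
\sum_j\Es\{w_j\delta(z^{(j)})\}=-\iota^{-1}\Es\|P_1\Delta P\|_F^2=-\iota^{-1}\var\{\rho''(\eps_1)\}\,g^\top h .
\]
Also $\sum_j\|\nabla z^{(j)}\|_F^2\leq C\sum_{j,l}h_l(P_1)_{lj}^2=Cg^\top h$, so (\ref{iso}) gives $\sum_j\Es\,\delta(z^{(j)})^2\leq Cg^\top h$. For non-normal errors $\var\{\rho''(\eps_1)\}>0$. The Cauchy--Schwarz inequality then yields $\Es\|w\|^2\geq cg^\top h\geq c\|g\|^2$.
\end{proof}

The size-corrected test rejects when $S_i>x_\gamma+m_i$, and its power is
\[
\Pi_i=1-G_{r,\lambda}(x_\gamma-\mu^\top b_i)+o(1).
\]
For symmetric errors the four powers agree, and the score and gradient tests attain the common value with no correction. For skewed errors they can differ by as much as possible, as the simplest design shows.

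\begin{proposition}\label{layout}
Let $\phi$ be known, assume (B), and let $\rho^{(4)}$ and $\rho^{(5)}$ exist and be bounded. Consider the one-way layout with $q=0$ and $r$ groups of size $N\to\infty$. Then
\[
m_1=\frac{r^2}{n}\Bigl\{\frac{5\kappa^2}{12\iota^3}-\frac{\Es\rho^{(4)}(\eps_1)}{4\iota^2}+o(1)\Bigr\},
\]
and every coordinate of $b_i$ equals $\{c_i\kappa/(2\iota)+o(1)\}/N$, where $(c_1,c_2,c_3,c_4)=(0,-2,4,1)$.

Suppose further that $\kappa\neq0$ and $r/n^{2/3}\to\infty$. Then for each $\tau>0$ and each $i\in\{2,3,4\}$ there are alternatives satisfying (\ref{pitman}) at which $\Pi_1\to\Phi(\tau-z_\gamma)$ and $\Pi_i\to0$.
\end{proposition}

\begin{proof}
Consider one group, with estimation error $u$ and residuals $\widehat\eps_j$. Given the residuals, $u$ has density proportional to $e^{-Nv(u)}$, where $v(u)=N^{-1}\sum_j\{\rho(\widehat\eps_j+u)-\rho(\widehat\eps_j)\}$ (Fisher, 1934). We have $v(0)=v'(0)=0$ and $v''\geq k$, and the derivatives of orders two to five are bounded. With $v_j=v^{(j)}(0)$, Laplace's method gives the conditional means
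\[
\Es\{2Nv(u)\}=1+\frac1N\Bigl(\frac{5v_3^2}{12v_2^3}-\frac{v_4}{4v_2^2}\Bigr),\quad
\Es u=-\frac{v_3}{2Nv_2^2},\quad \Es\{uv''(u)\}=\frac{v_3}{2Nv_2},
\]
each with error $o(N^{-1})$ uniformly in the residuals. Since $v_j\to\Es\rho^{(j)}(\eps_1)$ boundedly in probability, these yield $m_1$, $b_2$ and, by exchangeability, $b_4$. The value of $b_3$ follows from $g_l=1/N$.

Finally, take all $\mu_l$ equal, with $\lambda=\tau(2r)^{1/2}$. Then $\sum\mu_l^4=O(r/n)\to0$. For $i\geq2$, $|\mu^\top b_i|/r^{1/2}$ is of order $r^{3/4}n^{-1/2}\to\infty$. Choose the sign of $\mu$ so that $\mu^\top b_i<0$.
\end{proof}

Thus the chi-square likelihood ratio test also fails at $r\asymp n^{2/3}$, unless the constant in $m_1$ is zero. The constants $c_i$ satisfy $c_2-c_4=3(c_1-c_4)$, the same relation that Lemonte and Ferrari (2011) found between the power differences of order $n^{-1/2}$. Beyond $n^{2/3}$ these differences are of order one. An example with $\kappa\neq0$ is $\rho(x)=x^2/2+\alpha\sin x$ for small $\alpha\neq0$.

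We close by showing that the studentised test of Theorem \ref{th1} detects noncentralities of order $p^{1/2}$ in every design.

\begin{proposition}\label{anypower}
Let $q=0$, let $\phi$ be known, let $t$ be even and assume (B). Suppose that $p\to\infty$, $\lambda=O(p^{1/2})$ and $\max|\mu_l|\to0$. Then, for any sequence of designs,
\[
\Pr(Z>z_\gamma)\geq\Phi\{\lambda/(2\sigma)-z_\gamma\}+o(1),
\]
where $\sigma^2=\var_{\Hn}S_4\leq Cp$ and $Z$ is computed from $y-X\beta_0$ and $X(\widehat\beta-\beta_0)$.
\end{proposition}

\begin{proof}
We have $S_4(\mu)=\rho'(\eps+\mu)^\top(\uh+\mu)$. By (F1) and $\Es\uh_l^{\,2}\leq C$, the variance of $S_4(\mu)-S_4(0)$ is $O(\|\mu\|^2)=o(p)$. The function $f_l(x)=\Es(\uh_l\mid\eps_l=x)$ is odd, with $0\leq f_l'\leq1$. Taylor expansion and dominated convergence give
\[
\Es\{S_4(\mu)-S_4(0)\}=\sum_l\mu_l^2\bigl[\iota+\tfrac12\Es\{\rho'''(\eps_l)f_l(\eps_l)\}+o(1)\bigr],
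\]
with $o(1)$ uniform in $l$. Integration by parts gives $\Es(\rho'''f_l)=\Es\{\rho''(\rho'f_l-f_l')\}\geq-\iota$, because $\rho'f_l\geq0$. The mean shift is therefore at least $\lambda\{1/2+o(1)\}$. The alternative changes $B_2$ by $o_p(p)$, and $p+B_2=\sigma^2+o_p(p)$ as in the proof of Theorem \ref{th3}. Now apply Theorem \ref{th1}(c).
\end{proof}

\section{Concluding remarks}\label{conclusions}

Four tests that are equivalent to first order in fixed dimension separate completely when there are many restrictions. For log-concave location dispersion models with bounded curvature and balanced leverages, the gradient and score tests keep their nominal size for $r=o(n)$ and $q=o(n^{1/2})$. The likelihood ratio and Wald tests in general do not beyond $r\asymp n^{2/3}$. For symmetric errors, the studentised gradient test needs no condition on the tested regressors, and their number may be proportional to $n$. For skewed errors and known precision, size and power point in different directions. The likelihood ratio test needs a size correction, but after it, it is the only one of the four that is asymptotically unbiased against all alternatives (\ref{pitman}) in all designs satisfying (\ref{lev}).

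Our proofs rely on concavity and on translation equivariance. They do not cover the von Mises model, discrete responses or nonlinear predictors, and the example in Section \ref{simple} shows that the exact centring can be lost under a change of link.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anatolyev, S. (2012). Inference in regression models with many regressors. \emph{J. Econometrics} 170, 368--382.
\item Bellec, P.C., Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 1864--1903.
\item Bobkov, S.G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27, 1903--1921.
\item Calhoun, G. (2011). Hypothesis testing in linear regression when $k/n$ is large. \emph{J. Econometrics} 165, 163--174.
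\item Chardon, H., Pathak, R., Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
\item Chen, L.H.Y., Goldstein, L., Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110, 14557--14562.
\item Fisher, R.A. (1934). Two new properties of mathematical likelihood. \emph{Proc. R. Soc. Lond. A} 144, 285--307.
\item Fraser, D.A.S., Massam, H. (1985). Conical tests: observed levels of significance and confidence regions. \emph{Statistische Hefte} 26, 1--17.
\item He, Y., Meng, B., Zeng, Z., Xu, G. (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika} 108, 741--748.
\item Huber, P.J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 799--821.
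\item J{\o}rgensen, B. (1997). \emph{The Theory of Dispersion Models}. Chapman and Hall.
\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
\item Lei, L., Bickel, P.J., El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probab. Theory Related Fields} 172, 983--1079.
\item Lemonte, A.J., Ferrari, S.L.P. (2011). Local power of the LR, Wald, score and gradient tests in dispersion models. arXiv:1102.4371.
\item Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Ann. Statist.} 17, 382--400.
\item Naumov, A., Samsonov, S., Spokoiny, V., Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.
\item Nourdin, I., Peccati, G. (2009). Stein's method on Wiener chaos. \emph{Probab. Theory Related Fields} 145, 75--118.
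\item Portnoy, S. (1985). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. \emph{Ann. Statist.} 13, 1403--1417.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\item Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item Sur, P., Chen, Y., Cand\`es, E.J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields} 175, 487--558.
\item Terrell, G.R. (2002). The gradient statistic. \emph{Computing Science and Statistics} 34, 206--215.
\item Vargas, T.M., Ferrari, S.L.P., Lemonte, A.J. (2013). Gradient statistic: higher-order asymptotics and Bartlett-type correction. \emph{Electron. J. Stat.} 7, 43--61.
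\end{list}}

\end{document}
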